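\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Proof of the Bahadur--Kiefer Representation\\ for Intermediate Sample Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gribkova and Helmers obtained a Bahadur--Kiefer representation for a smooth function of the $k_n$-th order statistic, for any ranks with $k_n\wedge(n-k_n)\to\infty$. They also obtained a quadratic representation for the sum over the observations between the sample and population quantiles. We give a short proof of both theorems at full strength, with explicit constants. The order statistics are numbered starting from the population quantile. After this renumbering, one binomial tail inequality, used at two scales, gives all the assertions. Neither conditioning nor a bound on the oscillation of the empirical process is needed.
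\end{abstract}

\section{Introduction}

To first order, the error of a sample quantile is proportional to the error of the empirical distribution function at the population quantile. This is the representation of Bahadur \cite{bahadur} and Kiefer \cite{kiefer}. Gribkova and Helmers \cite{gh} proved a version of it that covers central and intermediate ranks together and bounds the tail of the remainder. The purpose of this note is to give a simpler proof of their result.

Let $X_1,X_2,\dots$ be independent random variables with distribution function $F$, and write $f=F'$ where the derivative exists. The first $n$ of them have order statistics $X_{1:n}\le\dots\le X_{n:n}$ and empirical distribution function $F_n$. For $0<p<1$ put $\xi_p=F^{-1}(p)=\inf\{x:F(x)\ge p\}$.

For fixed $p$, and $F$ smooth near $\xi_p$ with $f(\xi_p)>0$, Bahadur showed that the remainder in
\begin{equation}\label{classical}
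F_n^{-1}(p)=\xi_p-\frac{F_n(\xi_p)-p}{f(\xi_p)}+R_n
\end{equation}
is almost surely $O\bigl(n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}\bigr)$, and Kiefer found its exact order. Reiss \cite{reiss} gives a bound of order $(\log n/n)^{3/4}$ that fails with probability $O(n^{-c})$. Intermediate ranks were studied by Watts \cite{watts} and Chanda \cite{chanda}. The theorems of \cite{gh} allow $k_n\wedge(n-k_n)$ to tend to infinity arbitrarily slowly. They were motivated by the second order theory of slightly trimmed means \cite{gh14}.

Three earlier methods of proof should be compared with ours. Bahadur's method (see also \cite[Section~2.5]{serfling}) first confines the sample quantile to a short interval. It then bounds the increments of the empirical process uniformly over that interval, by a grid and monotone interpolation, and finally evaluates them at the sample quantile. The uniform bound may also be taken from the theory of the oscillation modulus \cite{stute}. The recent finite-sample bounds of Ahidar-Coutrix \cite{ac} follow this scheme.

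The method of \cite{gh} is to condition on the number $N$ of observations not exceeding $\xi_{p}$, where $p=k_n/n$. It requires the conditional law of the order statistics, separate arguments for $N\ge k_n$ and $N<k_n$, and corrections for the conditional means. The quadratic representation then needs a second computation of the same kind.

Ghosh \cite{ghosh} has a shorter argument, which uses the equivalence of $X_{k:n}\le x$ and $nF_n(x)\ge k$ at nonrandom points $x$. It gives only $R_n=o_P(n^{-1/2})$ in \eqref{classical}. (The short proof of Einmahl \cite{einmahl} concerns a different statement, the exact asymptotics of the supremum of the remainder over all levels.)

We apply the equivalence used by Ghosh to $X_{N+j:n}$, with $j$ a fixed integer, in place of $X_{k_n:n}$. The random number $N$ cancels, and what is left is a binomial count in a nonrandom interval with endpoint $\xi_p$. So the position of the $j$-th observation from $\xi_p$ is controlled by two binomial tails. The sample quantile is the observation numbered $j=k_n-N$, and this index is itself a centred binomial variable. Substituting this value of $j$ gives the first theorem of \cite{gh}, and summing over $j$ gives the second. The sample quantile does not have to be located beforehand, no supremum over a continuum occurs, and no conditional law is used.

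The ingredients are classical. Besides the inversion step of \cite{ghosh}, we use Chernoff's bound \cite{chernoff}. The combination of an exponential inequality with a union bound goes back, in this problem, to \cite{bahadur}. The passage from uniform to general samples by the mean value theorem is the same as in \cite{gh}. Our contribution is the way the renumbering joins these steps, which we have not seen elsewhere. The proofs do not rely on any result of the papers cited.

\section{Statement of results}

Let $k_n$ be integers with $r_n=k_n\wedge(n-k_n)\to\infty$. Write $p_n=k_n/n$, so that $F_n^{-1}(p_n)=X_{k_n:n}$, and let $a_1=\liminf p_n$ and $a_2=\limsup p_n$. Let $G$ be a real function, with derivative $g$ where it exists. We use two conditions.

\medskip\noindent
$[A_1]$. {\it There is an open set $\cU\subset(0,1)$, containing $(a_1-\varepsilon,a_2+\varepsilon)\cap(0,1)$ for some $\varepsilon>0$, on which $F^{-1}$ is differentiable. On $F^{-1}(\cU)$ the derivatives $f$ and $g$ exist, and $f>0$.}

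\medskip\noindent
$[A_2]$. {\it The sequence $\ell_n$ satisfies $\ell_n\ge\log r_n$ and $\ell_n/r_n\to0$.}

\medskip
Condition $[A_1]$ collects the smoothness assumptions of \cite{gh}; since $\cU$ is open, the six cases listed there amount to the single inclusion above. Condition $[A_2]$ always holds for $\ell_n=\log r_n$, and it holds for $\ell_n=\log n$ when $\log n/r_n\to0$.

On $\cU$ the function $G\circ F^{-1}$ has derivative $v=(g/f)\circ F^{-1}$. For $C>0$ put
\begin{equation}\label{psi}
W_n(C)=\Bigl\{u:\ |u-p_n|\le C\,\frac{\sqrt{r_n\ell_n}}{n}\Bigr\},\qquad
\Psi_n(C)=\sup_{u\in W_n(C)}|v(u)-v(p_n)|.
\end{equation}
By $[A_2]$ the length of $W_n(C)$ is $o(r_n/n)=o(p_n\wedge(1-p_n))$. Hence $W_n(C)\subset\cU$ for all large $n$. If $\Psi_n(C)=\infty$, the bounds below hold trivially.

\begin{theorem}\label{thm1}
Assume $[A_1]$ and $[A_2]$, and define $R_n$ by
\begin{equation}\label{rep1}
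G(X_{k_n:n})-G(\xi_{p_n})=-[F_n(\xi_{p_n})-F(\xi_{p_n})]\,\frac gf(\xi_{p_n})+R_n .
\end{equation}
Given $c>0$, let $A=5(c+1)^{3/4}$, $B=6(c+1)^{1/2}$, $C=4(c+1)^{1/2}$ and
\[
\Delta_n=A\,(p_n(1-p_n))^{1/4}\Bigl(\frac{\ell_n}n\Bigr)^{3/4}\frac{|g|}f(\xi_{p_n})
+B\,(p_n(1-p_n))^{1/2}\Bigl(\frac{\ell_n}n\Bigr)^{1/2}\Psi_n(C).
\]
Then $\Prob(|R_n|>\Delta_n)\le3e^{-c\ell_n}$ for all large $n$.
\end{theorem}

In the second theorem $\int_a^b$ means $\int_{(a,b]}$ if $a\le b$, and $-\int_{(b,a]}$ otherwise. This is the signed sum estimated in \cite[Section~4]{gh}.

\begin{theorem}\label{thm2}
Assume $[A_1]$ and $[A_2]$, and define $R_n'$ by
\begin{equation}\label{rep2}
\int_{X_{k_n:n}}^{\xi_{p_n}}\bigl(G(x)-G(\xi_{p_n})\bigr)\,dF_n(x)
=-\frac12\,[F_n(\xi_{p_n})-F(\xi_{p_n})]^2\,\frac gf(\xi_{p_n})+R_n' .
\end{equation}
Given $c>0$, let $A'=21(c+1)^{5/4}$, $B'=24(c+1)$, $C=4(c+1)^{1/2}$ and
\[
\Delta_n'=A'\,(p_n(1-p_n))^{3/4}\Bigl(\frac{\ell_n}n\Bigr)^{5/4}\frac{|g|}f(\xi_{p_n})
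+B'\,p_n(1-p_n)\,\frac{\ell_n}n\,\Psi_n(C).
\]
Then $\Prob(|R_n'|>\Delta_n')\le3e^{-c\ell_n}$ for all large $n$.
\end{theorem}

\begin{remark}\rm
The choice $\ell_n=\log r_n$ gives the first assertions of Theorems~2.1 and~2.2 of \cite{gh}, with exceptional probability $O(r_n^{-c})$. When $\log n/r_n\to0$, the choice $\ell_n=\log n$ gives their second assertions, with probability $O(n^{-c})$. For these two choices $\Psi_n(C)$ is the quantity denoted there by $\Psi_{p_n,g/f}(C)$ and $\widehat\Psi_{p_n,g/f}(C)$, respectively. The almost sure versions follow from the second choice, with $c=2$, by the Borel--Cantelli lemma.
\end{remark}

\begin{remark}\rm
In both theorems ``large $n$'' means only that
\begin{equation}\label{large}
1\le(c+1)\ell_n\le r_n/16\qquad\text{and}\qquad W_n(C)\subset\cU .
\end{equation}
Thus they are finite-sample inequalities. The two bounds hold on the same event.
\end{remark}

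\section{Proof of Theorem \ref{thm1}}

Fix $c>0$ and $n$ satisfying \eqref{large}, and drop the index $n$ from $k_n,p_n,r_n,\ell_n$. Put
\[
t=(c+1)\ell,\qquad m=2\sqrt{rt},\qquad d=2\sqrt{2mt}=4r^{1/4}t^{3/4}.
\]
Then $W_n(C)=[p-2m/n,\,p+2m/n]$, and $1\le t\le r/16$ gives
\[
1\le t\le d\le m\le r/2 .
\]

We may take $X_i=F^{-1}(U_i)$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. Let $N=\#\{i:U_i\le p\}$ and $J=k-N$. Since $F$ is continuous at $\xi_p$, we have $F(\xi_p)=p$, and $X_i\le\xi_p$ exactly when $U_i\le p$. Hence
\begin{equation}\label{J}
X_{k:n}=X_{N+J:n},\qquad F_n(\xi_p)-F(\xi_p)=-J/n .
\end{equation}
Now measure both positions and counts from $p$. For integers $j$ with $1\le N+j\le n$, and for real $s\in[-k,n-k]$, define
\[
Y_j=n\,(U_{N+j:n}-p),\qquad K(s)=\#\{i:U_i\le p+s/n\}-N .
\]
The inequality $Y_j\le s$ says that at least $N+j$ of the $U_i$ are at most $p+s/n$. That is,
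\begin{equation}\label{inv}
Y_j\le s\iff K(s)\ge j .
\end{equation}

\begin{lemma}\label{lem}
There is an event $E$ with $\Prob(E)\ge1-3re^{-t}$ on which $|J|<m$ and, for every integer $j$ with $|j|\le m$, the variable $Y_j$ is defined and $|Y_j-j|\le d$.
\end{lemma}

\noindent{\bf Proof.}
We have $K(s)=\operatorname{sgn}(s)\,Z$, where $Z$, the number of points between $p$ and $p+s/n$, is binomial with mean $|s|$. For $|\lambda|\le1$,
\[
\Exp\, e^{\lambda(Z-|s|)}\le e^{|s|(e^\lambda-1-\lambda)}\le e^{|s|\lambda^2}.
\]
Markov's inequality with $\lambda=\pm\sqrt{t/M}$ therefore gives, for either sign,
\begin{equation}\label{tail}
\Prob\bigl(\pm(K(s)-s)\ge2\sqrt{Mt}\,\bigr)\le e^{-t}\qquad\text{whenever } M\ge|s|\vee t .
\end{equation}

First take $M=r$. At both $s=-k$ and $s=n-k$ we have $K(s)-s=J$, and one of these points has $|s|=r$. So $\Prob(|J|\ge m)\le2e^{-t}$.

Next take $M=2m$ and $s=j\pm d$, where $|j|\le m$, so that $|s|\le2m\le r$. This gives
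\[
\Prob\bigl(K(j-d)\ge j\bigr)\le e^{-t},\qquad \Prob\bigl(K(j+d)<j\bigr)\le e^{-t}.
\]

Let $E$ be the event that $|J|<m$ and $K(j-d)<j\le K(j+d)$ for all integers $|j|\le m$. Its complement has probability at most $(4m+4)e^{-t}\le3re^{-t}$. On $E$, for these $j$, we have $|N+j-k|=|j-J|<r$. So $Y_j$ is defined, and \eqref{inv} gives $j-d<Y_j\le j+d$. \hfill$\square$

\medskip
Since $\ell\ge\log r$, we have $\Prob(E)\ge1-3e^{-c\ell}$. Work on $E$, and let $|j|\le m$. Then $|Y_j|\le2m$, which means that $U_{N+j:n}\in W_n(C)$. The mean value theorem for $G\circ F^{-1}$ gives a point $u_j\in W_n(C)$ with
\[
D_j:=n\,[G(X_{N+j:n})-G(\xi_p)]=v(u_j)\,Y_j .
\]
Thus $D_j-v(p)j=v(p)(Y_j-j)+(v(u_j)-v(p))Y_j$, and so
\begin{equation}\label{key}
|D_j-v(p)\,j|\le\delta:=d\,|v(p)|+2m\,\Psi_n(C)\qquad(|j|\le m).
\end{equation}
Take $j=J$. By \eqref{J}, $D_J-v(p)J=nR_n$. Therefore, on $E$,
\[
|R_n|\le\frac\delta n
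=4\Bigl(\frac rn\Bigr)^{1/4}\Bigl(\frac tn\Bigr)^{3/4}|v(p)|
+4\Bigl(\frac rn\Bigr)^{1/2}\Bigl(\frac tn\Bigr)^{1/2}\Psi_n(C).
\]
This is at most $\Delta_n$, because $r/n=p\wedge(1-p)\le2p(1-p)$ and $t=(c+1)\ell$. \hfill$\square$

\section{Proof of Theorem \ref{thm2}}

We sum \eqref{key}, on the same event $E$. Almost surely on $E$ we have $X_{k:n}<X_{k+1:n}$, since the $U_i$ are distinct and $F^{-1}$ has a positive derivative at $U_{k:n}\in\cU$. Hence $n^2$ times the integral in \eqref{rep2} equals
\[
-\sum_{j=1}^{J}D_j\quad\text{if } J\ge0,\qquad\qquad \sum_{j=J+1}^{0}D_j\quad\text{if } J<0 .
\]
Replacing each $D_j$ by $v(p)j$ turns either expression into $-v(p)J(J+1)/2$, with an error of at most $|J|\delta$. By \eqref{J}, $n^2$ times the main term in \eqref{rep2} is $-v(p)J^2/2$. Since $|J|<m$ and $|v(p)|\le\delta$, it follows that
\[
|R_n'|\le\frac{|J|\,(\delta+|v(p)|/2)}{n^2}\le\frac{3m\delta}{2n^2}
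=12\Bigl(\frac rn\Bigr)^{3/4}\Bigl(\frac tn\Bigr)^{5/4}|v(p)|
+12\,\frac rn\,\frac tn\,\Psi_n(C).
\]
This is at most $\Delta_n'$, again because $r/n\le2p(1-p)$. \hfill$\square$

\end{document}
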